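\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bhv}{\mathbb{T}_N}
\newcommand{\ort}{\mathbb{S}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Qrb}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Maximal Degree of Stickiness in BHV Phylogenetic Tree Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An unresolved Fr\'echet mean in a Billera-Holmes-Vogtmann (BHV) tree space is sticky if its degree of stickiness, a directional derivative of the Fr\'echet function, is positive in every direction perpendicular to its stratum. We ask how large the least of these degrees can be, relative to the average distance of the data from their mean. For the star tree with $N$ leaves the maximum is $\lambda(1+1/N)+O(N^{-3/2})$, where $\lambda=0.59907\ldots$ is the second lemniscate constant. An exact formula reduces every other stratum to this case. The proof rests on an isoperimetric inequality: among metric trees of given length, the interval has the largest energy for the square root of the distance. As an application, we obtain the optimal bounds on the Wasserstein perturbation and on the contamination that a sticky mean can withstand.
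\end{abstract}

\section{Introduction}

The tree space $\bhv$ of Billera, Holmes and Vogtmann \cite{bhv} consists of the rooted phylogenetic trees with $N$ labelled leaves. Since it is a Hadamard space, every distribution $\Prb$ in the class $\mathcal P^1(\bhv)$ of distributions with finite first moment has a unique Fr\'echet mean $\mu=b(\Prb)$, see \cite{sturm}. This is the minimizer of the \emph{Fr\'echet function}
\[
F_\Prb(x)=\tfrac12\,\EE\left[d^2(x,X)-d^2(\star,X)\right],\qquad X\sim\Prb,
\]
where $\star$ is the star tree. If $\mu$ lies in a stratum $\ort$ of unresolved trees, the mean may remain in $\ort$ under sampling and under perturbations of $\Prb$. For this phenomenon of \emph{stickiness} we refer to \cite{barden,openbook,kale}.

Lammers, Tran Van, Nye and Huckemann \cite{types} call the derivative $\nabla_\sigma F_\Prb(\mu)$ in a direction $\sigma$ perpendicular to $\ort$ the \emph{degree of stickiness} in that direction. They prove that Wasserstein stickiness, perturbation stickiness and, under a nondegeneracy assumption, sample stickiness all amount to positivity of the least degree
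\[
\zeta(\Prb)=\min_{\sigma\perp\ort}\nabla_\sigma F_\Prb(\mu).
\]
The equivalence was extended to $\mathrm{CAT}(\kappa)$ spaces in \cite{flavors}. Algorithms for minimizing the derivative, and tests based on it, were developed in \cite{lnh}, and the tail of the sticking time in codimension one was found in \cite{jaffe}.

These works start from a given sticky distribution. To our knowledge, it has not been asked how sticky a distribution of trees can be. The degree scales like a length, so we compare it with the spread $s(\Prb)=\EE\,d(\mu,X)$. The evident bound $\zeta(\Prb)\le s(\Prb)$ cannot be improved in general Hadamard spaces, because the ratio $1-2/K$ occurs on a spider with $K$ legs. As $\bhv$ contains spiders with exponentially many legs, one might expect ratios close to $1$ for large $N$.

In this paper, we show that the largest ratio at the star tree converges instead to the second lemniscate constant
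\begin{equation}\label{eq:lambda}
\lambda=\int_0^1\frac{t^2\diff t}{\sqrt{1-t^4}}=\frac{\sqrt\pi\,\Gamma(3/4)}{\Gamma(1/4)}=0.59907\ldots
\end{equation}
More precisely, it never exceeds $\lambda(1+1/N)$, and randomly labelled caterpillar trees reach this bound up to $O(N^{-3/2})$. The upper bound is always witnessed by a single split, which is the kind of direction used for testing in \cite{types}. For any other stratum we express the largest ratio exactly through those of star trees. With $m$ polytomies it is of order $m^{-1/2}$, whatever the codimension (Theorem~\ref{thm:main}). The main step is a sharp energy inequality for metric trees (Theorem~\ref{thm:iso}), which we have not found in the literature. Finally, we deduce the optimal limits to Wasserstein and perturbation stickiness (Theorem~\ref{thm:radii}).

\section{Tree Space and Its Directional Derivatives}

Let $N\ge3$ and $n=N+1$. We treat the root like a leaf, so that a \emph{split} is a partition of the labels $1,\dots,n$ into two sides of size at least two. Two splits \emph{cross} if each side of one meets each side of the other. A tree $z\in\bhv$ is a set of pairwise non-crossing splits $e$ with lengths $z_e>0$, and we put $z_e=0$ for all other splits. A \emph{stratum} comprises all trees with a given set of splits. The space $\bhv$ is a Euclidean cone with apex $\star$, and $\|z\|=d(\star,z)=(\sum_ez_e^2)^{1/2}$. Define
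\begin{align*}
\phi(x,z)&=\tfrac12\left(d^2(x,z)-\|x\|^2-\|z\|^2\right)=-\|x\|\,\|z\|\cos\angle_\star(x,z),\\
\psi_e(z)&=\Big(\sum_{f\text{ crosses }e}z_f^2\Big)^{1/2}.
\end{align*}

We use the following description of the distance from \cite{gtp}. The splits of $x$ that cross a split of $z$ can be partitioned into nonempty sets $A_1,\dots,A_k$, and the splits of $z$ that cross a split of $x$ into nonempty sets $B_1,\dots,B_k$, with three properties. No split in $A_i$ crosses a split in $B_j$ for $i>j$, the ratios $\|A_i\|/\|B_i\|$ are nondecreasing, and
\begin{equation}\label{eq:op}
\phi(x,z)=\sum_{i=1}^k\|A_i\|\,\|B_i\|-\sum_ex_ez_e.
\end{equation}
Here $\|A_i\|$ and $\|B_i\|$ are the Euclidean norms of the respective lengths in $x$ and $z$.

\begin{lemma}\label{lem:pull}
For $x,z\in\bhv$ with $\|x\|=1$,
\[
\phi(x,z)\ge\sum_ex_e^2\,\psi_e(z)-\sum_ex_ez_e,
\]
with equality if $x$ has only one split.
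\end{lemma}

\begin{proof}
The case of one split, also noted in \cite[Remark 2.7]{lnh}, is immediate from (\ref{eq:op}). In general, $\|A_i\|\|B_j\|\le\|A_j\|\|B_i\|$ for $i\le j$. Hence
\[
\Big(\sum_i\|A_i\|\|B_i\|\Big)^2\ge\sum_{i\le j}\|A_i\|^2\|B_j\|^2\ge\sum_ex_e^2\,\psi_e(z)^2\ge\Big(\sum_ex_e^2\,\psi_e(z)\Big)^2,
\]
where the last step is Jensen's inequality. \qed
\end{proof}

Let $\ort$ be a stratum of positive codimension. Its trees have $m\ge1$ \emph{polytomies}, i.e.\ vertices with at least three children. Let $k_1,\dots,k_m$ be the numbers of these children. The tangent cone at $x\in\ort$ is the product
\[
\RR^{\dim\ort}\times\TT_{k_1}\times\dots\times\TT_{k_m},
\]
in which $\TT_{k_j}$ describes the resolutions of the $j$-th polytomy \cite[Theorem 3.7]{lnh}. Directions are the unit vectors $\sigma=(\sigma^0,\dots,\sigma^m)$, and $\sigma\perp\ort$ means $\sigma^0=0$. For $X\sim\Prb\in\mathcal P^1(\bhv)$, let $(Z^0,\dots,Z^m)$ be the tangent vector at $x$ that points to $X$ and has length $d(x,X)$. The formula for directional derivatives in \cite[Theorem 3]{types} then reads
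\begin{equation}\label{eq:der}
\nabla_\sigma F_\Prb(x)=-\EE\langle\sigma^0,Z^0\rangle+\sum_{j=1}^m\EE\,\phi(\sigma^j,Z^j).
\end{equation}
In particular, $\nabla_\sigma F_\Prb(\star)=\EE\,\phi(\sigma,X)$. We also need three known facts.
\begin{description}
\item[(F1)] By convexity, $x=b(\Prb)$ if and only if $\nabla_\sigma F_\Prb(x)\ge0$ for all $\sigma$.
\item[(F2)] Both $b(\Prb)$ and $\nabla_\sigma F_\Prb(x)$ are $1$-Lipschitz in $\Prb$ for the Wasserstein distance $W_1$, see \cite[Theorem 6.3]{sturm} and \cite[Theorem 3]{types}.
\item[(F3)] For $\sigma\perp\ort$, the derivative $\nabla_\sigma F_\Prb(x)$ does not depend on $x\in\ort$, see \cite[Corollary 1]{types} and \cite[Lemma 3.9]{lnh}.
\end{description}

\section{The Energy of Metric Trees}

A \emph{metric tree} $(T,d_T)$ is a finite tree whose edges are compact intervals, with its path metric. Its \emph{length} is the sum of the edge lengths. The \emph{energy} of a finite measure $\nu$ on $T$ is
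\[
I(\nu)=\iint\sqrt{d_T(t,u)}\diff\nu(t)\diff\nu(u).
\]
Maximizing such integrals on a fixed space is a classical problem \cite{as,bjorck,ps}. For the interval it was solved by P\'olya and Szeg\H o.

\begin{theorem}[\cite{ps}]\label{thm:ps}
Every probability measure $\nu$ on $[0,1]$ satisfies $I(\nu)\le\lambda$. Equality holds for the beta distribution $\beta$ with density $(t(1-t))^{-3/4}/\mathrm B(\frac14,\frac14)$.
\end{theorem}

We will show that branching cannot increase the maximal energy. This cannot be done by merely transferring each point mass to a point of an interval. Indeed, three equal atoms at the tips of a symmetric tripod have more energy than any three such atoms on an interval of the same length, because $3\sqrt{2/3}>1+\sqrt2$. We therefore slide a branch along the tree and keep the measure in equilibrium while doing so. To find the sign of the force on the branch, we use the domination principle for Riesz potentials.

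\begin{theorem}[Theorems 1.27 and 1.29 in \cite{landkof}]\label{thm:dom}
Let $0<\alpha\le2$ and write $V_\omega(\xi)=\int|\xi-\eta|^{\alpha-3}\diff\omega(\eta)$ for a finite positive measure $\omega$ on $\RR^3$. If $\int V_\omega\diff\omega<\infty$ and $V_\omega\le V_{\omega'}$ holds $\omega$-almost everywhere, then $V_\omega\le V_{\omega'}$ everywhere.
\end{theorem}

For $x,y>0$ and a finite measure $\nu$ on $(0,\infty)$, put
\[
K(x,y)=\sqrt{x+y}-\sqrt{|x-y|}>0,\qquad K\nu(x)=\int K(x,y)\diff\nu(y).
\]

\begin{lemma}\label{lem:rep}
There is a function $g\ge0$ such that, for all $x,r>0$,
\[
\frac1{\sqrt{x+r}}=\frac1r\int_0^\infty K(x,ry)\,g(y)\diff y.
\]
\end{lemma}

\begin{proof}
By homogeneity we may take $r=1$. Let
\[
R(t)=\frac1{(1+t)(1+t^2)}=\frac{1-t}{1-t^4},\qquad h(y)=\frac{2R(\sqrt y)}{\pi\sqrt y},\qquad g=-h'.
\]
Since $h$ is decreasing, $g\ge0$. The product $K(x,y)h(y)$ tends to zero as $y\to0$ and as $y\to\infty$. Integration by parts and the substitution $y=t^2$ give
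\begin{equation}\label{eq:parts}
\int_0^\infty K(x,y)g(y)\diff y=\frac2\pi\int_0^\infty\bigg(\frac{\sgn(x-t^2)}{\sqrt{|x-t^2|}}+\frac1{\sqrt{x+t^2}}\bigg)R(t)\diff t.
\end{equation}
With the principal branch, $G(w)=(1+\ii)R(w)(x-w^2)^{-1/2}$ is holomorphic in the open first quadrant and is $O(|w|^{-4})$ at infinity. On the boundary it has an integrable singularity at $\sqrt x$ and a simple pole at $\ii$ with residue $(2\ii\sqrt{x+1})^{-1}$. By Cauchy's theorem,
\[
\int_0^\infty G(t)\diff t+\mathrm{p.v.}\!\int_0^\infty(-\ii)\,G(\ii t)\diff t=\frac{\pi}{2\sqrt{x+1}}.
\]
We take real parts. For $t>\sqrt x$, the boundary value of $(x-w^2)^{-1/2}$ is $\ii(t^2-x)^{-1/2}$, so that $\operatorname{Re}G(t)=\sgn(x-t^2)|x-t^2|^{-1/2}R(t)$ for all $t\ne\sqrt x$. Moreover,
\[
\operatorname{Re}\big(-\ii\,G(\ii t)\big)=\frac{\operatorname{Re}\big((1-\ii)(1-\ii t)\big)}{(1-t^4)\sqrt{x+t^2}}=\frac{R(t)}{\sqrt{x+t^2}}.
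\]
Thus the right-hand side of (\ref{eq:parts}) equals $(x+1)^{-1/2}$. \qed
\end{proof}

\begin{lemma}\label{lem:force}
Let $\nu_-,\nu_+$ be finite positive measures on a bounded subset of $(0,\infty)$. If $K\nu_-\le K\nu_+$ holds $\nu_-$-almost everywhere, then
\[
\int\frac{\diff\nu_-(x)}{\sqrt{x+r}}\le\int\frac{\diff\nu_+(x)}{\sqrt{x+r}}\qquad\text{for all }r>0.
\]
\end{lemma}

\begin{proof}
We use the classical correspondence between odd functions on the line and radial functions on $\RR^3$. Let $u_y$ be the uniform distribution on the sphere of radius $y$ about $0\in\RR^3$. For $|\xi|=x>0$,
\[
\int|\xi-\eta|^{-3/2}\diff u_y(\eta)=\frac1{2xy}\int_{|x-y|}^{x+y}t^{-1/2}\diff t=\frac{K(x,y)}{xy}.
\]
For $\alpha=3/2$, the measures $\omega_\pm=\int y\,u_y\diff\nu_\pm(y)$ therefore have the potentials $V_{\omega_\pm}(\xi)=K\nu_\pm(x)/x$. Furthermore, $\int V_{\omega_-}\diff\omega_-=\int K\nu_-\diff\nu_-<\infty$. Theorem~\ref{thm:dom} shows that $K\nu_-\le K\nu_+$ on all of $(0,\infty)$. The assertion follows, since Lemma~\ref{lem:rep} and the symmetry of $K$ give
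\[
\int\frac{\diff\nu_\pm(x)}{\sqrt{x+r}}=\frac1r\int_0^\infty K\nu_\pm(ry)\,g(y)\diff y
\]
with $g\ge0$. \qed
\end{proof}

The next lemma says that the best place to attach a branch to an interval is an endpoint.

\begin{lemma}\label{lem:slide}
Let $\ell>0$, $M\ge0$ and $f(t)=\int\sqrt{t+r}\diff\rho(r)$, where $\rho$ is a finite positive measure with compact support in $[0,\infty)$. For $p\in[0,\ell]$ let
\[
\Psi(p)=\max_\nu\Big(I(\nu)+2\int f(|t-p|)\diff\nu(t)\Big),
\]
where $\nu$ ranges over the positive measures of mass $M$ on $[0,\ell]$. Then $\Psi(p)\le\Psi(0)$.
\end{lemma}

\begin{proof}
The maximum exists by weak compactness, and the case $M=0$ is trivial. Replacing $f$ by $f(\cdot+\delta)$ changes $\Psi$ uniformly by $O(\sqrt\delta)$, so we may assume that $\rho$ is supported away from $0$. Then $f$ is continuously differentiable on $[0,\infty)$ with bounded derivative, and $\Psi$ is continuous. By symmetry, it suffices to consider $p\le\ell/2$.

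Fix $0<p\le\ell/2$, let $\nu$ be a maximizer for $p$, and put $U(t)=\int\sqrt{|t-u|}\diff\nu(u)$. Comparing $\nu$ with $(1-\epsilon)\nu+\epsilon M\delta_t$ as $\epsilon\searrow0$ shows that $U(t)+f(|t-p|)$ nowhere on $[0,\ell]$ exceeds its $\nu$-average. Hence this function is maximal at $\nu$-almost every $t$.

Let $\nu_-$ and $\nu_+$ be the images under $t\mapsto|t-p|$ of the restrictions of $\nu$ to $[0,p)$ and $(p,\ell]$. For $\nu_-$-almost every $x$, the point $p-x$ is a point of maximum, and $p+x\le2p\le\ell$. The term $f(|t-p|)$ has the same value at $p-x$ and $p+x$. Thus
\[
0\le U(p-x)-U(p+x)=K\nu_+(x)-K\nu_-(x).
\]
Since $f'(x)=\frac12\int(x+r)^{-1/2}\diff\rho(r)$, Lemma~\ref{lem:force} yields $\int f'\diff\nu_-\le\int f'\diff\nu_+$. Using $\nu$ as a competitor for $p-\epsilon$, we obtain
\[
\liminf_{\epsilon\searrow0}\frac{\Psi(p-\epsilon)-\Psi(p)}{2\epsilon}\ge\int f'\diff\nu_+-\int f'\diff\nu_-+f'(0)\,\nu(\{p\})\ge0.
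\]
Consequently, for every $c>0$, the continuous function $\Psi(p)-cp$ can attain its maximum over $[0,\ell/2]$ only at $p=0$. Letting $c\to0$ proves the lemma. \qed
\end{proof}

\begin{theorem}\label{thm:iso}
Every probability measure $\nu$ on a metric tree $T$ of length $L$ satisfies
\[
I(\nu)\le\lambda\sqrt L.
\]
\end{theorem}

\begin{proof}
We use induction on the number of tips, i.e.\ vertices of degree one. If there are at most two, $T$ is a point or an interval, and Theorem~\ref{thm:ps} applies after scaling.

Otherwise, there is a branch point $o$ that is joined to two tips by paths without further branch points. (Take an extreme point of the subtree spanned by all branch points.) The union $J$ of these two paths is an interval $[0,\ell]$, in which $o$ has some position $p$. The nonempty remainder $H=T\setminus J$ is attached to $J$ only at $o$. Apply Lemma~\ref{lem:slide} with $M=\nu(J)$ and $f(t)=\int_H\sqrt{t+d_T(o,u)}\diff\nu(u)$. It gives
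\[
I(\nu)=I(\nu|_H)+I(\nu|_J)+2\int_Jf(|t-p|)\diff\nu(t)\le I(\nu|_H)+\Psi(0).
\]
Let $T'$ be the tree in which $H$ is attached to $J$ at $0$ instead of $p$. The right-hand side is the energy of a probability measure on $T'$, namely the sum of $\nu|_H$ and a maximizer for $\Psi(0)$. As $T'$ has length $L$ and one tip fewer than $T$, this energy is at most $\lambda\sqrt L$. \qed
\end{proof}

\section{The Maximal Degree of Stickiness in BHV Spaces}

\begin{definition}
The \emph{maximal degree of stickiness} of a stratum $\ort\subset\bhv$ of positive codimension is
\[
\kappa(\ort)=\sup\left\{\zeta(\Prb)/s(\Prb)\ :\ \Prb\in\mathcal P^1(\bhv),\ b(\Prb)\in\ort,\ s(\Prb)>0\right\}.
\]
For the stratum $\{\star\}\subset\bhv$ we write $\kappa_N$.
\end{definition}

For labels $i\ne j$, let $c_{ij}\in\bhv$ be the \emph{cherry} whose only split has the side $\{i,j\}$ and length one. Averaging over cherries turns degrees of stickiness into energies.

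\begin{lemma}\label{lem:cherry}
For every $z\in\bhv$,
\[
\frac1{n(n-1)}\sum_{i\ne j}\phi(c_{ij},z)\le\lambda\Big(1+\frac1N\Big)\|z\|.
\]
\end{lemma}

\begin{proof}
Let $T$ be the metric tree formed by the interior edges of $z$, where the edge $e$ is given the \emph{squared} length $z_e^2$. Then $T$ has length $\|z\|^2$. Let $v_i\in T$ be the vertex to which the label $i$ is attached. A split crosses that of $c_{ij}$ exactly if it separates $i$ from $j$. By the equality case of Lemma~\ref{lem:pull}, $\phi(c_{ij},z)\le\sqrt{d_T(v_i,v_j)}$. With $\nu=\frac1n\sum_i\delta_{v_i}$, Theorem~\ref{thm:iso} gives $\sum_{i\ne j}\phi(c_{ij},z)\le n^2I(\nu)\le n^2\lambda\|z\|$. \qed
\end{proof}

For a matching lower bound we need to control all directions, not only cherries. We arrange the labels along a caterpillar according to the measure $\beta$.

\begin{lemma}\label{lem:cat}
There is a random tree $X\in\bhv$ with $\|X\|\le1$ such that, for all $x$ with $\|x\|=1$,
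\[
\EE\,\phi(x,X)\ge\lambda\Big(1+\frac1N\Big)-\frac5{N^{3/2}}-\frac{48}{N^2}.
\]
\end{lemma}

\begin{proof}
We first discretize $\beta$ by stratified sampling, a standard device for sums of distances, cf.\ \cite{alexander}. Divide $[0,1]$ into consecutive intervals $C_1,\dots,C_n$ of $\beta$-measure $1/n$, and draw $t_i$ independently from $n\beta|_{C_i}$. The expectation of $\sum_{i\ne j}\sqrt{|t_i-t_j|}$ is at least $n^2I(\beta)-\sum_i\sqrt{|C_i|}\ge n^2\lambda-\sqrt n$. Hence we can fix points $t_i\in C_i$ with
\begin{equation}\label{eq:pairs}
\frac1{n(n-1)}\sum_{i\ne j}\sqrt{|t_i-t_j|}\ge\lambda\Big(1+\frac1N\Big)-\frac1{N^{3/2}}.
\end{equation}
Since $\mathrm B(\frac14,\frac14)=7.41\ldots<8$, we have $\beta([0,t])\ge t^{1/4}/2$. Together with the symmetry of $\beta$, this yields
\begin{equation}\label{eq:ends}
\sqrt{t_i}\le4i^2/n^2,\qquad\sqrt{1-t_{n+1-i}}\le4i^2/n^2.
\end{equation}
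Let $z$ be the tree in which the split $\{1,\dots,i\}\,|\,\{i+1,\dots,n\}$ has length $\sqrt{t_{i+1}-t_i}$, for $2\le i\le n-2$. Then $\|z\|\le1$. Let $X$ be obtained from $z$ by a uniformly random permutation of the $n$ labels.

Fix a split $e$ whose smaller side has size $k$, so that $2\le k\le n/2$. The pair $(\psi_e(X),X_e)$ has the law of $(\psi_{A|A'}(z),z_{A|A'})$, where $A$ is a uniformly random $k$-set of labels and $A'$ is its complement. The split $\{1,\dots,i\}\,|\,\{i+1,\dots,n\}$ crosses $A|A'$ exactly if $\min A\le i<\max A$ and $\min A'\le i<\max A'$, and these conditions force $2\le i\le n-2$. Thus $\psi_{A|A'}(z)^2$ is the length of
\[
[t_{\min A},t_{\max A}]\cap[t_{\min A'},t_{\max A'}].
\]
It follows that, for all $i,j\in A$,
\[
\psi_{A|A'}(z)\ge\sqrt{|t_i-t_j|}-\sqrt{t_{\min A'}}-\sqrt{1-t_{\max A'}}.
\]
Choose $(i,j)$ uniformly among the pairs of distinct elements of $A$. It is then uniform among all pairs of distinct labels, and (\ref{eq:pairs}) bounds the expectation of the first term. The event $\min A'>l$ has probability at most $(k/n)^l\le2^{-l}$, whence $\EE(\min A')^2\le\sum_{l\ge0}(2l+1)2^{-l}=6$. The same holds for $n+1-\max A'$. By (\ref{eq:ends}), each of the two subtracted terms has expectation at most $24/n^2$. Therefore
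\[
\EE\,\psi_e(X)\ge\lambda\Big(1+\frac1N\Big)-\frac1{N^{3/2}}-\frac{48}{N^2}.
\]
At most two $k$-sets are sides of splits of $z$, so $\EE X_e\le2/\binom nk\le4/N^2$. A tree $x$ with $\|x\|=1$ has fewer than $N$ splits, so $\sum_ex_e\le\sqrt N$ and $\sum_ex_e\,\EE X_e\le4N^{-3/2}$. Now apply Lemma~\ref{lem:pull}. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $N\ge3$, and let $\ort\subset\bhv$ be a stratum whose $m\ge1$ polytomies have $k_1,\dots,k_m$ children. Then the following statements hold.
\begin{enumerate}
\item With $\lambda$ from (\ref{eq:lambda}),
\[
\lambda\Big(1+\frac1N\Big)-\frac5{N^{3/2}}-\frac{48}{N^2}\le\kappa_N\le\lambda\Big(1+\frac1N\Big).
\]
\item We have $\kappa_3=1/3$, $\kappa_4=(4+\sqrt2)/10$, and $1/3\le\kappa_N<3/4$ for all $N$.
\item The maximal degree of stickiness of $\ort$ is
\[
\kappa(\ort)=\Big(\sum_{j=1}^m\kappa_{k_j}^{-2}\Big)^{-1/2}\in\Big[\frac1{3\sqrt m},\frac3{4\sqrt m}\Big).
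\]
For every $\mu\in\ort$, it is attained by some $\Prb$ with $b(\Prb)=\mu$ and $s(\Prb)=1$.
\item If $\mu=b(\Prb)\in\ort$, then some direction $\sigma\perp\ort$ that adds a single split satisfies
\[
\nabla_\sigma F_\Prb(\mu)\le\lambda\,s(\Prb)\Big(\sum_{j=1}^m\frac{k_j^2}{(k_j+1)^2}\Big)^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
``1'': The upper bound follows by taking expectations in Lemma~\ref{lem:cherry}. The lower bound needs proof only if it is positive. In that case, the law of the tree in Lemma~\ref{lem:cat} has mean $\star$ by (F1), and its spread lies in $(0,1]$.

``2'': The space $\TT_3$ is a spider with three legs. The average of $\phi(\cdot,z)$ over its three directions is $\|z\|/3$, so $\kappa_3\le1/3$. The uniform distribution on the three trees of norm one gives equality. For $N\ge4$, statement 1 gives $\kappa_N\le5\lambda/4<3/4$.

For the lower bound with $N\ge4$, let $X$ have a single split of length one, uniformly distributed among the splits with a side of size $l=\lfloor n/2\rfloor$. There are at least ten such splits, and a tree contains at most two of them. Thus $\sum_ex_e\,\EE X_e\le\sqrt2/10$ if $\|x\|=1$. A split $e$ crosses that of $X$ unless the smaller side of $e$ is contained in a side of $X$. Two fixed labels are separated by $X$ with probability $2l(n-l)/(n(n-1))>1/2$, so $\EE\,\psi_e(X)>1/2$. Lemma~\ref{lem:pull} and (F1) yield $\kappa_N\ge1/2-\sqrt2/10>1/3$.

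Now let $N=4$, and let $z$ have interior edge lengths $u,v\ge0$. On the ten cherries, $\phi(\cdot,z)$ takes the values $-u$ and $-v$ once each, $u$ and $v$ twice each, and $\|z\|$ four times. Their average is at most $(4+\sqrt2)\|z\|/10$. Conversely, the directions at $\star$ form the Petersen graph with edges of length $\pi/2$, see \cite{bhv}. Let $X$ be uniform on the $15$ midpoints of edges, and let $x$ have angle $\theta\le\pi/4$ from a nearest midpoint. The angles from $x$ to the midpoints are $\theta$ once, $\pi/2\pm\theta$ twice each, $\pi-\theta$ four times, and $\pi$ six times. Hence $\EE\,\phi(x,X)=(2+\cos\theta)/5\ge(4+\sqrt2)/10$.

``3'': Every integrable random tree $Z\in\TT_k$ satisfies
\[
\min_{\|x\|=1}\EE\,\phi(x,Z)\le\kappa_k\,\EE\|Z\|,
\]
because $Z$ has mean $\star$ whenever the left-hand side is positive. Let $\mu=b(\Prb)\in\ort$. Applying (\ref{eq:der}) at $\mu$ to directions in the $j$-th factor gives $0\le\zeta(\Prb)\le\kappa_{k_j}\EE\|Z^j\|$. By Jensen's inequality,
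\begin{equation}\label{eq:jensen}
\zeta(\Prb)^2\sum_{j=1}^m\kappa_{k_j}^{-2}\le\sum_{j=1}^m\big(\EE\|Z^j\|\big)^2\le\bigg(\EE\Big(\sum_{j=1}^m\|Z^j\|^2\Big)^{1/2}\bigg)^2\le s(\Prb)^2.
\end{equation}
So $\kappa(\ort)\le c:=(\sum_j\kappa_{k_j}^{-2})^{-1/2}$.

For the converse, note first that $\kappa_k$ is attained by a distribution on the unit sphere of $\TT_k$. Indeed, weighting the law of $Z$ by $\|Z\|/\EE\|Z\|$ and projecting it radially to the sphere divides all $\EE\,\phi(x,Z)$ by $\EE\|Z\|$. On the weakly compact set of distributions on the sphere, the minimum of these expectations over $x$ is upper semicontinuous, and so it has a maximizer.

Let $Y^j\in\TT_{k_j}$ have such an extremal distribution, and put $Z^j=(c/\kappa_{k_j})Y^j$. Given $\mu\in\ort$, let $X$ be the tree $\mu$ with its $j$-th polytomy resolved by $Z^j$ for each $j$, and let $\Prb$ be its law. The tangent vector from $\mu$ to $X$ is $(0,Z^1,\dots,Z^m)$, which has length one. By (\ref{eq:der}),
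\[
\nabla_\sigma F_\Prb(\mu)\ge c\sum_{j=1}^m\|\sigma^j\|.
\]
This is nonnegative for all $\sigma$, and at least $c$ for $\sigma\perp\ort$. Hence $b(\Prb)=\mu$, $s(\Prb)=1$ and $\zeta(\Prb)\ge c$. The bounds in terms of $m$ follow from statement 2.

``4'': Let $\zeta_1\ge0$ be the least derivative at $\mu$ over the directions that add a single split. By (\ref{eq:der}) and Lemma~\ref{lem:cherry} in $\TT_{k_j}$, we have $\zeta_1\le\lambda(1+1/k_j)\,\EE\|Z^j\|$ for each $j$. Now conclude as in (\ref{eq:jensen}). \qed
\end{proof}

\begin{remark}
We do not determine the exact value of $\kappa_N$ for fixed $N\ge5$. The theorem does show that $\kappa_3<\kappa_4<\lambda$, that $\kappa_N>\lambda$ for $N\ge200$, and that $\kappa_N\to\lambda$. So the sequence is not monotone, and it attains its maximum at a finite number of leaves.
\end{remark}

\section{Application: The Limits of Wasserstein and Perturbation Stickiness}

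The definitions of Wasserstein and perturbation stickiness in \cite{types} ask for some positive radius within which the mean stays in its stratum. We can now say how large these radii can be.

\begin{definition}
Let $\mu=b(\Prb)$ lie in a stratum $\ort$ of positive codimension, and let $s(\Prb)>0$.
\begin{description}
\item[The Wasserstein radius] $\epsilon(\Prb)$ is the supremum of all $\epsilon\ge0$ such that $W_1(\Prb,\Qrb)<\epsilon$ implies $b(\Qrb)\in\ort$.
\item[The contamination threshold] $\tau(\Prb)$ is the supremum of all $\tau\in[0,1]$ such that $b((1-t)\Prb+t\Qrb)\in\ort$ whenever $0\le t<\tau$ and $\int d(\mu,y)\diff\Qrb(y)\le s(\Prb)$.
\end{description}
\end{definition}

In the second definition, the contaminating trees are on average no farther from the mean than the data are.

\begin{theorem}\label{thm:radii}
For every such $\Prb$,
\[
\epsilon(\Prb)\le\kappa(\ort)\,s(\Prb),\qquad\tau(\Prb)\le\frac{\kappa(\ort)}{1+\kappa(\ort)}.
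\]
For every stratum $\ort$ of positive codimension, there is a distribution that attains both bounds.
\end{theorem}

\begin{proof}
We keep track of the constants in the proof of \cite[Theorem 4]{types}. Write $\zeta=\zeta(\Prb)$ and $s=s(\Prb)$, and let $\sigma\perp\ort$ attain $\zeta$. For $r>0$, let $y$ be the tree at distance $r$ from $\mu$ in direction $\sigma$, and put $\Prb'=(1-t)\Prb+t\delta_y$ with $0<t<1$. For $x\in\ort$ we have $d^2(x,y)=d^2(x,\mu)+r^2$, so $\mu$ is the only possible mean of $\Prb'$ in $\ort$. Since $\nabla_\sigma F_{\Prb'}(\mu)=(1-t)\zeta-tr$, it follows that
\[
b(\Prb')\notin\ort\quad\text{whenever}\quad tr>(1-t)\zeta.
\]
The choice $r=s$ gives $\tau(\Prb)\le\zeta/(\zeta+s)$. For $r=1+\zeta/t$ we have $W_1(\Prb,\Prb')\le t(r+s)=\zeta+t(1+s)$, and letting $t\to0$ gives $\epsilon(\Prb)\le\zeta$. Both bounds now follow from $\zeta\le\kappa(\ort)s$.

For equality, choose $\mu\in\ort$ with all interior edges of length at least $2$. Take $\Prb$ from statement 3 of Theorem~\ref{thm:main}, so that $s=1$ and $\zeta=\kappa(\ort)$. Suppose either that $W_1(\Prb,\Prb')<\zeta$, or that $\Prb'=(1-t)\Prb+t\Qrb$ with $t<\zeta/(1+\zeta)$ and $\int d(\mu,y)\diff\Qrb(y)\le1$. In both cases $\nabla_\sigma F_{\Prb'}(\mu)>0$ for all $\sigma\perp\ort$. In the first case this follows from (F2), and in the second from the lower bound $(1-t)\zeta-t$. By (F3), the same holds at every point of $\ort$.

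In both cases also $W_1(\Prb,\Prb')<2$. By (F2), $b(\Prb')$ therefore contains all splits of $\mu$. If it had further splits, deleting them would give a tree $x\in\ort$ from which the direction to $b(\Prb')$ is perpendicular to $\ort$. The derivative of the convex function $F_{\Prb'}$ in this direction is positive, so $F_{\Prb'}(x)<F_{\Prb'}(b(\Prb'))$, a contradiction. Hence $b(\Prb')\in\ort$. \qed
\end{proof}

For example, a mean whose only polytomy is a trifurcation withstands at most $25\%$ contamination. For the star tree, the best possible threshold tends to $\lambda/(1+\lambda)\approx37.5\%$ as $N\to\infty$. A mean with $m$ polytomies can always be moved out of its stratum by a Wasserstein perturbation smaller than $3s(\Prb)/(4\sqrt m)$, however strongly the underlying trees conflict.

\end{document}
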